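# Stratified Variance Reduction under Unknown and Drifting Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratified optimizers exploit the similarity of gradients within groups of training examples. Their noise-dependent guarantees charge each stratum for its largest variance over the whole parameter space, and the best of them needs these variances as input. We show that neither is necessary when every example has an $L$-smooth loss. We propose SHARD (**Sh**rinking **A**ged **R**esidual **D**escent), which finds an $\epsilon$-stationary point with leading complexity $O(L\Delta\bar S\epsilon^{-3})$. Here $\Delta$ is the initial gap and $\bar S$ is the trajectory average of $(\sum_iw_i\sqrt{\mu_i(\theta)})^2$, where stratum $i$ has weight $w_i$ and its gradients have *mean absolute deviation* $\mu_i(\theta)$. The only noise assumption concerns the initial point, and no logarithmic factors appear. This improves the convergence theorem for SCott (Lu et al., 2021) and, under its smoothness assumption, the later bound of Chen et al. (2026). A matching lower bound holds for all randomized optimizers.

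## 1 Introduction

A forecasting model is often trained on many series at once, and its examples fall into natural groups such as weekdays or seasons. Lu et al. (2021) used such groups as strata in their optimizer SCott. Suppose there are $B$ strata with weights $w_i$, and the gradient variance in stratum $i$ never exceeds $\sigma_i^2$. Their main theorem assumes $\sum_iw_i^2\sigma_i^2=O(\epsilon^2)$. Unless all strata are singletons, it states the gradient complexity

$$O\Big(L\Delta\big(B\textstyle\sum_iw_i^2\sigma_i^2\big)^{2/3}\epsilon^{-10/3}\Big).$$

The best later bound we know in these parameters is due to Chen et al. (2026). For equal weights and known $\sigma_i$, its leading term is $L\Delta(\sum_iw_i\sigma_i)\epsilon^{-3}$.

The numbers $\sigma_i$ can describe the noise poorly. A few spikes in a series can dominate a variance. The noisy strata can change as the model is fitted. For least squares, the supremum defining $\sigma_i$ is in general infinite.

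We start from a consequence of smoothness: a gradient far from the center of its stratum must stay far from it for many steps. A large residual can therefore be remembered for longer than a small one. Our contributions are as follows.

1. We give a recursive gradient estimator that shrinks each stored residual linearly with its age. After initialization, its mean squared error is controlled by the *first* moment of the residuals.
2. We allocate samples among strata by counting surviving residuals. This follows an unknown, changing noise profile without any tail assumption.
3. We prove a complexity bound that depends on the noise along the trajectory (Theorem 2, our main result).
4. We show that the first moment within strata and the square-root mean across strata are both sharp (Theorem 1), and determine the minimax complexity up to universal constants (Corollary 1).

**Notations.** Norms are Euclidean, and $O,\Omega,\Theta$ hide only universal constants. We write $a_+=\max\{a,0\}$ and $\operatorname{unit}(x)=x/\|x\|$, with $\operatorname{unit}(0)=0$. The symbols $\mathbb E_i,\mathbb P_i$ refer to a uniform example from stratum $i$, with everything else fixed.

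## 2 Related Work

**Recursive Variance Reduction.** SARAH (Nguyen et al., 2017) accumulates gradient differences. SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) restart this sum to obtain the $\epsilon^{-3}$ rate, while STORM (Cutkosky and Orabona, 2019) discounts it geometrically. Liu et al. (2023) add clipping for heavy tails, and Jiang et al. (2026) study adaptation to noise conditions. Our estimator belongs to this family, but the lifetime of a sample depends on its size. Thresholding around a moving center appears in Karimireddy et al. (2021). Our center is an online geometric median (Cardot et al., 2013), and we analyze normalized steps as Cutkosky and Mehta (2020) do.

**Stratification.** Optimal allocation for estimating a mean is due to Neyman (1934). Étoré and Jourdain (2010) and Carpentier and Munos (2012) learn it for fixed distributions. Tyurin et al. (2022) and Sokolov et al. (2026) analyze recursive methods on grouped data, the latter with one estimator per group. Their rates involve the dataset size and Hessian similarity, and are not comparable to ours. The closest work is Chen et al. (2026), whose network nodes play the role of strata; see Remark 2.

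**Lower Bounds.** We use the zero-chains, random directions and bounded radial maps of Carmon et al. (2020) and Arjevani et al. (2023). Peng et al. (2026) proved the tight finite-sum bound for individually smooth losses, using gates that open only after many components are queried. Randomly owned links appear in Zhou (2026). Our construction adds a clock coordinate, so that different strata hide information on different time scales.

## 3 Preliminaries

**Problem Statement.** A dataset of $n$ examples is partitioned into nonempty strata $\mathcal D_1,\dots,\mathcal D_B$, with $w_i=|\mathcal D_i|/n$. Example $\xi$ has loss $f_\xi:\mathbb R^d\to\mathbb R$. Put $\bar f_i=\mathbb E_if_\xi$ and $f=\sum_iw_i\bar f_i$. As in Lu et al. (2021), we seek $\hat\theta$ with $\mathbb E\|\nabla f(\hat\theta)\|\le\epsilon$ under the following assumption.

**Assumption 1.** Every $\nabla f_\xi$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

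**Optimizers.** A query $(\xi,\theta)$ returns $f_\xi(\theta)$ and $\nabla f_\xi(\theta)$. An optimizer knows the strata. It chooses its queries and output from earlier answers and private randomness. Its cost is the expected number of queries.

**Noise Measures.** Define

$$\mu_i(\theta)=\mathbb E_i\|\nabla f_\xi(\theta)-\nabla\bar f_i(\theta)\|,\qquad \sigma_i^2(\theta)=\mathbb E_i\|\nabla f_\xi(\theta)-\nabla\bar f_i(\theta)\|^2,$$

and let $\sigma_i=\sup_\theta\sigma_i(\theta)$, which may be infinite. Our bounds use

$$S(\theta)=\Big(\sum_iw_i\sqrt{\mu_i(\theta)}\Big)^2,\qquad K=\frac{L\Delta}{\epsilon^2},\qquad W=\Big(\sum_iw_i^{2/3}\Big)^{3/2}\in[1,\sqrt B].$$

Jensen's inequality gives

$$S(\theta)\le\Big(\sum_iw_i\sqrt{\sigma_i}\Big)^2\le\sum_iw_i\sigma_i.\tag{1}$$

We also set $r_i=(w_i^2W)^{1/3}$ and $\pi_i=r_i/W$. Then

$$\sum_ir_i=W,\qquad \sum_i\pi_i=1,\qquad \frac{w_i^2}{r_i^2}=\pi_i,\qquad \frac{w_i}{\sqrt{r_i}}=\pi_i\sqrt W.\tag{2}$$

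## 4 Motivation

**Motivation example: Rare Spikes that Move between Strata.** Take equal weights and let $f_\xi=f+\varsigma_\xi\phi_i$ on $\mathcal D_i$. In each stratum, $\varsigma_\xi$ takes each value $\pm1$ on a fraction $p/2$ of the examples and is zero otherwise. The $\phi_i$ are smooth bumps with disjoint supports and $\max\|\nabla\phi_i\|=a$. Then

$$\sigma_i=a\sqrt p\quad\text{for every } i,\qquad\text{while}\qquad \sup_\theta S(\theta)=\frac{pa}{B^2}.$$

Every power mean of the $\sigma_i$ thus exceeds $\sup S$ by the factor $B^2/\sqrt p$. We will show that an optimizer need only pay for $S$. The next theorem shows that it cannot in general pay less.

Say that an instance has *$(p,a)$-noise* if, for every $\theta$ and $i$, there is a vector $g$ such that $\|\nabla f_\xi(\theta)-g\|\le a_i$ on $\mathcal D_i$ and $\mathbb P_i(\nabla f_\xi(\theta)\ne g)\le p_i$. This implies $\mu_i(\theta)\le2p_ia_i$.

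**Theorem 1.** *Fix rational weights $w_i$, rational $p_i\in(0,1]$, and $a_i>0$. Let $K$ exceed a universal constant. There exist $n$ and $d$ such that any optimizer achieving $\mathbb E\|\nabla f(\hat\theta)\|\le\epsilon$ on all instances with Assumption 1 and $(p,a)$-noise has worst-case cost*

$$\Omega\left(B+\frac{L\Delta W}{\epsilon^2}+\frac{L\Delta}{\epsilon^3}\Big(\sum_iw_i\sqrt{p_ia_i}\Big)^2\right).$$

The optimizer may know all $p_i$ and $a_i$. Letting $p_i\to0$ with $p_ia_i$ fixed shows that arbitrarily rare spikes still cost their first moment. Taking $p_i=1$ shows that no bound expressed through the $\sigma_i$ alone can capture the gain in the example.

## 5 Training with Shrinking Residuals

Every step of our method has length at most $\epsilon/L$, so each example's gradient changes by at most $\epsilon$ per step. All sampling is fresh, uniform within a stratum, and with replacement. A *Poisson$(q)$ batch* has a Poisson number of examples with mean $q$.

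### 5.1 Centering the Strata

Stratum $i$ keeps a center $c_{i,k}$. Every $m_i=\lceil1/r_i\rceil$ steps it draws one gradient and computes the direction from the center to that gradient. The center moves by $11\epsilon$ per step in this direction until the next draw. The *residuals*

$$x_{i,k}(\xi)=\nabla f_\xi(\theta_k)-c_{i,k}$$

therefore satisfy

$$\|x_{i,k}(\xi)-x_{i,k-1}(\xi)\|\le\delta:=12\epsilon.\tag{3}$$

We put $x_{i,k}=x_{i,0}$ for $k<0$, so that (3) also holds at negative times.

### 5.2 Shrinking Residuals

For an integer age $j\ge0$, define

$$H_j(x)=(\|x\|-2j\delta)_+\operatorname{unit}(x),\qquad D_{i,\tau,j}=H_j(x_{i,\tau})-H_{j+1}(x_{i,\tau-1}).$$

Let $M_{i,k}=1+\mathbb E_i\|x_{i,k}\|/\delta$.

**Lemma 1.** *For all $i$, $k\ge0$ and $\tau\ge1$,*

$$x_{i,k}=H_k(x_{i,0})+\sum_{\tau=1}^kD_{i,\tau,k-\tau},\qquad \sum_{j\ge0}\mathbb E_i\|D_{i,\tau,j}\|^2\le9\delta^2M_{i,\tau}.$$

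The inequality bounds a sum of second moments by a first moment. To use it, we estimate the first term of the identity with an initial batch $\mathcal B_{i,0}$ of size $b_i$. We estimate term $\tau$ with a Poisson$(q_{i,\tau})$ batch $\mathcal B_{i,\tau}$ drawn at time $\tau$:

$$v_{i,k}=c_{i,k}+\frac1{b_i}\sum_{\xi\in\mathcal B_{i,0}}H_k(x_{i,0}(\xi))+\sum_{\tau=1}^k\frac1{q_{i,\tau}}\sum_{\xi\in\mathcal B_{i,\tau}}D_{i,\tau,k-\tau}(\xi).\tag{4}$$

Each member of $\mathcal B_{i,\tau}$ costs two queries when it is drawn. Shrinking its stored residuals later costs no queries.

### 5.3 SHARD: Allocating Samples by Counting

Lemma 1 suggests the rates $q_{i,k}\propto w_i\sqrt{M_{i,k}}$, but $M_{i,k}$ is unknown. At every time $\tau$ we draw a separate Poisson$(r_i)$ batch of *probes* and record their residual norms. A probe $\xi$ drawn at time $\tau$ is *alive* at time $k\ge\tau$ if

$$\|x_{i,\tau}(\xi)\|\ge2\delta(k-\tau).$$

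Let $N_{i,k}$ count the living probes of stratum $i$. As in Little's law for queues (Little, 1961), this count reflects the arrival rate times the mean lifetime. We set

$$\hat M_{i,k}=\frac{N_{i,k}}{r_i},\qquad A_k=\sum_iw_i\sqrt{\hat M_{i,k}},\qquad q_{i,k}=r_i+A_kw_i\sqrt{\hat M_{i,k}}.\tag{5}$$

**Algorithm 1 (SHARD).** The inputs are $L,\Delta,\epsilon$, the strata, and positive integers $b_i$.

1. Set $T=\lceil K\rceil$ and $\theta_0=0$. For each $i$:
   - Let $c_{i,0}$ be the mean of $b_i$ sampled gradients at $\theta_0$.
   - Draw a fresh batch $\mathcal B_{i,0}$ of size $b_i$.
   - Draw the probes for times $-J_i,\dots,-1$, where $J_i=\lceil b_i/r_i\rceil$.
2. For $k=0,\dots,T-1$:
   - Draw the probes for time $k$ and compute (5).
   - If $k\ge1$, draw $\mathcal B_{i,k}$ for each $i$.
   - Set $v_k=\sum_iw_iv_{i,k}$ and $\theta_{k+1}=\theta_k-(\epsilon/L)\operatorname{unit}(v_k)$.
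   - For each $i$ with $m_i\mid k$, draw $\xi\in\mathcal D_i$ and set $u_i=\operatorname{unit}(x_{i,k}(\xi))$.
   - For each $i$, set $c_{i,k+1}=c_{i,k}+11\epsilon u_i$.
3. Return $\hat\theta$ chosen uniformly from $\theta_0,\dots,\theta_{T-1}$.

## 6 Convergence Analysis

We need one condition on the noise, at the initial point only.

**Assumption 2.** The initial batch sizes satisfy $\sum_iw_i^2\sigma_i^2(0)/b_i\le\epsilon^2$.

If $\sigma^2>0$ is any upper bound on $\sum_iw_i\sigma_i^2(0)$, then $b_i=\lceil w_i\sigma^2/\epsilon^2\rceil$ suffices. This choice has $\sum_ib_i\le B+\sigma^2/\epsilon^2$.

**Theorem 2.** *Under Assumptions 1 and 2, with $K\ge1$, Algorithm 1 satisfies $\mathbb E\|\nabla f(\hat\theta)\|\le302\epsilon$ and has cost*

$$O\left(\sum_{i=1}^Bb_i+\frac{L\Delta W}{\epsilon^2}+\frac{L\Delta\,\mathbb E[S(\hat\theta)]}{\epsilon^3}\right).$$

*Running it with $\epsilon/302$ and batch sizes $302^2b_i$ therefore gives $\mathbb E\|\nabla f(\hat\theta)\|\le\epsilon$ with the same cost bound.*

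The next corollary lets the noise move freely among strata, subject to a bound on $S$.

**Corollary 1.** *Fix rational weights and $16\epsilon\le S_0\le\sigma$, and let $K$ exceed a universal constant. Consider the instances, of any size and dimension, that satisfy Assumption 1, $\sup_\theta S(\theta)\le S_0$ and $\sum_iw_i\sigma_i^2(0)\le\sigma^2$. Their minimax cost is*

$$\Theta\left(B+\frac{\sigma^2}{\epsilon^2}+\frac{L\Delta W}{\epsilon^2}+\frac{L\Delta S_0}{\epsilon^3}\right).$$

**Table 1.** Leading terms for equal weights.

| Method | Noise hypothesis | Leading term |
|---|---|---|
| SCott | $\sum_iw_i^2\sigma_i^2=O(\epsilon^2)$ | $L\Delta(\sum_iw_i\sigma_i^2)^{2/3}\epsilon^{-10/3}$ |
| SPIDER, PAGE | overall variance at most $\sigma_{\rm all}^2$ everywhere | $L\Delta\sigma_{\rm all}\epsilon^{-3}$ |
| Chen et al. (2026) | all $\sigma_i$ finite and known | $L\Delta(\sum_iw_i\sigma_i)\epsilon^{-3}$ |
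| SHARD | one variance bound at $\theta=0$ | $L\Delta\,\mathbb E[S(\hat\theta)]\,\epsilon^{-3}$ |

**Remark 1: Improvement over SCott.** Under SCott's hypothesis we may take $b_i=O(1)$. Hölder's inequality gives $S(\theta)\le W(\sum_iw_i^2\sigma_i^2)^{1/2}=O(W\epsilon)$. Our cost is then $O(B+WK)$, which is at most $O(B+B^{1/2}K)$. The proof of Lu et al. gives $O(B^{2/3}K)$ beyond the first snapshot of $B$ gradients. Their stated form corresponds to $\sum_iw_i^2\sigma_i^2=\Theta(\epsilon^2)$. Theorem 2 also covers any fixed stratification at arbitrarily small $\epsilon$.

**Remark 2: Improvement over Neyman Allocation.** For equal weights, Theorem 4.2 of Chen et al. (2026) gives

$$O\Big(B+\big(\textstyle\sum_iw_i\sigma_i\big)^2\epsilon^{-2}+\sqrt BK+K\epsilon^{-1}\sum_iw_i\sigma_i\Big).$$

Given the same $\sigma_i$, take $b_i=1+\lfloor w_i\sigma_i\sum_jw_j\sigma_j/\epsilon^2\rfloor$. By (1), no term of our bound is larger in order. In the example of Section 4, our leading term is smaller by the unbounded factor $B^2/\sqrt p$. This comparison is in the setting of Lu et al. The result of Chen et al. needs only mean-squared smoothness and controls $\mathbb E\|\nabla f\|^2$, and we claim neither extension.

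**Remark 3: Unbounded Noise.** Theorem 2 applies when $\sigma_i=\infty$. For example, if $S(\theta)\le S_0+S_1\|\nabla f(\theta)\|$, then $\mathbb ES(\hat\theta)\le S_0+302S_1\epsilon$. The cost is then $O(\sum_ib_i+K(W+S_1+S_0/\epsilon))$, and neither $S_0$ nor $S_1$ is an input.

**Remark 4: Small Datasets.** PAGE costs $O(n+\sqrt nK)$ under Assumption 1. One may abandon SHARD after that many queries and run PAGE instead. Up to constants, this attains the smaller of the two costs, and the expected gradient norm is at most the sum of the two guarantees.

## 7 Conclusions

For individually smooth losses, the leading cost of stratified training is governed by local first moments of the noise, and these need not be known. Our results concern gradient queries. SHARD stores residuals until they vanish, so it uses more memory than SCott. We have not optimized the constants or run experiments.

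## A Technical Proof

### A.1 Proof to Lemma 1

The sum $\sum_{\tau=1}^kD_{i,\tau,k-\tau}$ telescopes to $H_0(x_{i,k})-H_k(x_{i,0})$, and $H_0$ is the identity. This proves the first claim.

The map $H_j$ is the identity minus the projection onto a ball, so it is nonexpansive. Also $\|H_j(x)-H_{j+1}(x)\|\le2\delta$. By (3), $\|D_{i,\tau,j}\|\le3\delta$.

If $\|x_{i,\tau}\|\le2j\delta$, then $\|x_{i,\tau-1}\|\le(2j+1)\delta$, so $D_{i,\tau,j}=0$. Hence at most $1+\|x_{i,\tau}\|/(2\delta)$ values of $j$ contribute. Averaging over the stratum proves the second claim. ∎

### A.2 Proof to Theorem 1

Symbols introduced here are local to this subsection. The universal constant $C_0$ is fixed in Step 3 and does not depend on the parameters below.

**Step 1: Parameters.** Put

$$\gamma=32\epsilon,\qquad T=\Big\lfloor\frac{L\Delta}{(C_0\gamma)^2}\Big\rfloor=\Theta(K),\qquad \zeta_i=\frac{p_ia_i}{3C_0\gamma}.$$

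For a positive probability vector $\beta$, define

$$h_i=\max\{1,\lfloor w_i^2\zeta_i^2/\beta_i\rfloor\},\qquad \lambda=\min_i\max\{\beta_i^{-1},\,Tw_i\sqrt{h_i}\,\beta_i^{-3/2}\}.$$

We prove a lower bound $\Omega(\lambda)$. The theorem follows by taking the best of three choices:

- $\beta_i=1/B$ gives $\lambda\ge B$.
- $\beta_i=\pi_i$ gives $\lambda\ge TW$.
- $\beta_i\propto w_i\sqrt{\zeta_i}$ gives $\lambda\ge T(\sum_iw_i\sqrt{\zeta_i})^2/\sqrt2$, since $h_i\ge w_i^2\zeta_i^2/(2\beta_i)$.

Give stratum $i$ a set of $h_i$ *channels*. Let $\varphi_i=1$ if $h_i=1$, and $\varphi_i=p_i/3$ otherwise. For a channel $j$ of stratum $i$, put

$$\alpha_j=\sqrt{\beta_i/h_i},\qquad \omega_j=w_i\varphi_i/h_i,\qquad \ell_j=\lceil4\alpha_j/\omega_j\rceil.$$

These values are constant within a stratum. They satisfy $\sum_j\alpha_j^2=1$, $\sum_j\omega_j\le1$ and $\sum_j\alpha_j/\ell_j\le1/4$.

Choose $n$ so that all $w_in$ and $\omega_jn$ are integers and all $w_in\ge2\lambda$. Independently for each $i$ and each $0\le k<T$, choose uniformly random disjoint sets $G_{jk}\subseteq\mathcal D_i$ of size $\omega_jn$, one for each channel $j$ of stratum $i$.

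**Step 2: A chain with a clock.** Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put

$$\chi(t)=\psi(t+1)-\psi(t-1),\qquad \kappa(t)=\psi(t+1)-\psi(t),\qquad \phi(z)=2+\arctan z.$$

The function $\chi$ equals $1$ on $[0,1]$ and is supported in $[-3/4,3/2]$. At most three of its integer translates are therefore active at any point. The function $\kappa\ge0$ is supported in $[-3/4,1/2]$, and its integer translates sum to $1$.

The variables are a clock $t$, coordinates $y_{jk}$ for $0\le k<T$, and $z_1,\dots,z_T$. We use the constants $z_s=1$ for $s\le0$ and $z_s=0$ for $s>T$. Define the *gates* $\Gamma_s$, for $0\le s<T$, and three further functions:

$$\begin{aligned}
\Gamma_s&=\psi\Big(\sum_j\alpha_j^2\,\psi\big(y_{j,\lfloor s/\ell_j\rfloor}/\alpha_j\big)\Big),\\
U&=-4\sum_{s=0}^{T-1}\chi(t-s)\,\Gamma_s\,[\psi(z_s)+\psi(z_{s+1})]\,[\phi(z_s)+\phi(z_{s+1})],\\
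V&=C_2\int_0^t\sum_{s\in\mathbb Z}\kappa(\tau-s)\,[1-2\psi(z_s/2)]\,d\tau,\\
P_{jk}&=-\frac{\alpha_j\ell_j}{\omega_j}\,\chi(t/\ell_j-k)\arctan(y_{jk}/\ell_j).
\end{aligned}$$

The inner sum of a gate has gradient norm at most $\|\psi'\|_\infty$ and a diagonal Hessian bounded by $\|\psi''\|_\infty$. Thus $|U|$, $\|\nabla U\|$ and $\|\nabla^2U\|$ are at most a universal $C_1$. Set $C_2=1+C_1+\|\chi'\|_\infty(C_1+2)$.

For $s\ge1$ we have $\int_0^t\kappa(\tau-s)\,d\tau\in[0,1]$. Both $U$ and $V$ are therefore nonincreasing in every $y$ and $z$ coordinate. Let

$$\bar F=\tfrac12\|y\|^2+\tfrac12\|z\|^2+U+V+\sum_{j,k}\omega_jP_{jk}.$$

*Claim: if $z_T\le1/2$, then $\|\nabla\bar F\|\ge1/8$.*

Suppose instead that $\|\nabla\bar F\|<1/8$. The $y_{jk}$ derivative gives $|y_{jk}|\le C_1+2$. Hence

$$|\partial_t(\bar F-V)|\le C_1+3\|\chi'\|_\infty(C_1+2)\sum_j\alpha_j/\ell_j\le C_2-1.$$

It suffices to show $|\partial_tV|=C_2$, which is a contradiction. Let $s=\lfloor t\rfloor$. Only the indices $s$ and $s+1$ contribute to $\partial_tV$. So we must show that $z_s,z_{s+1}$ are both at most $1/2$ or both at least $1$. This is immediate if $s<0$ or $s\ge T$.

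Let $0\le s<T$. For a channel $j$ put $k=\lfloor s/\ell_j\rfloor$, so that $\chi(t/\ell_j-k)=1$. If $y_{jk}\le\alpha_j/2$, then

$$\partial_{y_{jk}}\bar F\le y_{jk}-\frac{\alpha_j}{1+y_{jk}^2/\ell_j^2}\le-\frac{\alpha_j}4.$$

Such channels must have $\sum\alpha_j^2\le1/4$, and so $\Gamma_s=1$.

Now suppose $\max\{z_s,z_{s+1}\}>1/2$. If either of the two is a variable with value $z\le1$, then

$$\partial_z\bar F\le z-\frac4{1+z^2}\le-1,$$

which is impossible. Both are thus at least $1$, proving the claim.

**Step 3: The instance.** Index the $y$ and $z$ coordinates by $\nu$, and call them $x_\nu$. Draw independent uniform unit vectors $u_\nu\in\mathbb R^{d'}$. On the space of points $(t,(X_\nu)_\nu)$ with $X_\nu\in\mathbb R^{d'}$, substitute

$$x_\nu=\langle u_\nu,\varrho(X_\nu)\rangle,\qquad \varrho(X)=\big(1-\psi(\|X\|/(4R))\big)X.$$

Here $R$ exceeds both $\max_j\ell_j$ and a large universal constant. The map $\varrho$ is the identity on $\|X\|\le R$ and satisfies $\|\varrho(X)\|\le\min\{\|X\|,2R\}$. Its first two derivatives are $O(1)$ and $O(1/R)$. Define

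$$F^\circ=\tfrac12\sum_\nu\|X_\nu\|^2+U+V,\qquad F_\xi=F^\circ+\sum_{(j,k):\,\xi\in G_{jk}}P_{jk}.$$

Their average is $F=F^\circ+\sum_{j,k}\omega_jP_{jk}$. The following hold for a universal $C_0$.

*(a) Each $F_\xi$ is $C_0$-smooth.* Before the substitution, $U$ and $V$ have bounded partial derivatives and bounded Hessians. For $V$, the $zz$ block is diagonal and at most two $tz$ entries are nonzero. At any point at most three terms $P_{jk}$ of $F_\xi$ are active. Each has gradient $O(\alpha_j/\omega_j)=O(\ell_j)$ and Hessian $O(\alpha_j/(\omega_j\ell_j))=O(1)$. The substitution has a bounded Jacobian and adds a block-diagonal Hessian term of norm $O(\max_j\ell_j/R)=O(1)$.

*(b) $F(0)-\inf F\le C_0T$.* We have $F(0)=0$ and $U\ge-C_1$. The integrand of $V$ is $-1$ for $\tau\le0$, is $1$ for $\tau\ge T+1$, and always lies in $[-1,1]$. So $V\ge-C_2(T+1)$. Finally, $|\sum\omega_jP_{jk}|\le\sqrt3\|y\|\le\frac12\sum_\nu\|X_\nu\|^2+\frac32$.

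*(c) In a stratum with channel $j$, $\|\nabla F_\xi-\nabla F^\circ\|\le C_0\alpha_j/\omega_j$.* This follows from the gradient bound in (a). At any point, the difference vanishes outside at most a $3\varphi_i$ fraction of the stratum.

*(d) If $z_T\le1/2$, then $\|\nabla F\|\ge1/8$.* If some $\|X_\nu\|\ge R$, then $\|\nabla_{X_\nu}F\|\ge R-O(1)\ge1$. Otherwise $\partial_tF=\partial_t\bar F$ and $\langle u_\nu,\nabla_{X_\nu}F\rangle=\partial_{x_\nu}\bar F$, so the claim applies.

Set

$$f_\xi(\theta)=\frac{C_0\gamma^2}LF_\xi\Big(\frac{L\theta}{C_0\gamma}\Big).$$

This multiplies gradients by $\gamma$, and (a) and (b) give Assumption 1. If $h_i=1$, all losses in stratum $i$ coincide. Otherwise $3\varphi_i=p_i$ and

$$\frac{C_0\gamma\alpha_j}{\omega_j}=\frac{3C_0\gamma\sqrt{\beta_ih_i}}{w_ip_i}\le a_i.$$

By (c), every realization has $(p,a)$-noise.

**Step 4: What the queries reveal.** Fix the optimizer's random seed. Allow it at most $Q=\lambda/2048$ queries, and return $0$ if it asks for more.

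A query at $\xi$ with clock value $t$ *inspects* the at most three pairs $(\xi,k)$ with $t/\ell_j-k\in\operatorname{supp}\chi$, where $\ell_j$ is the value for the stratum of $\xi$. If $\xi\in G_{jk}$ for an inspected pair, the query *exposes* $y_{jk}$. A gate is *unlocked* when its exposed inputs have $\sum\alpha_j^2>1/4$. We expose $z_{s+1}$ as soon as gates $0,\dots,s$ are all unlocked.

Consider a censored oracle. It first updates the exposed set. It then answers with every unexposed $x_\nu$ replaced by zero, keeping the quadratic term.

Its answer equals the true answer whenever all unexposed coordinates satisfy $|x_\nu|<\min_j\alpha_j/4$. Indeed, the following hold in a neighborhood of such a query:

- The active terms $P_{jk}$ of $F_\xi$ involve only exposed coordinates.
- Unexposed inputs contribute zero to each gate, and locked gates vanish.
- Unexposed $z_s$ have $\psi(z_s)=\psi(z_s/2)=0$.
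- If exactly $z_1,\dots,z_e$ are exposed, the terms $s<e$ of $U$ use no unexposed $z$. Term $e$, if present, has a locked gate. All later terms vanish by the previous item.

In the censored run, condition on the inspection results and the exposed vectors so far. Each unexposed $u_\nu$ is still uniform, since no answer has depended on it. Thus $\mathbb Ex_\nu^2\le4R^2/d'$ for such $\nu$, at each query and at the output. Take $d'$ large. By Chebyshev's inequality and a union bound, with probability at least $7/8$ all these coordinates are smaller than $\min_j\alpha_j/4$ in absolute value. On that event the censored and true runs agree.

**Step 5: Counting.** Give $y_{jk}$ the *score* $\alpha_j^2$ times the number of gates that read it. Exposing $z_T$ requires a total exposed score above $T/4$.

Channels with $\ell_j=1$ have $\alpha_j\le\omega_j/4$, so together they supply at most $T/16$. Every other channel has $\ell_j\le8\alpha_j/\omega_j$.

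In the censored run, for each $(i,k)$ the uninspected examples of $\mathcal D_i$ are conditionally exchangeable, and they make up at least half the stratum. A new inspection thus exposes a coordinate with conditional probability at most $2\varphi_i$. The expected score gained in one query from channels with $\ell_j\ge2$ is at most

$$6\varphi_i\alpha_j^2\min\{T,8\alpha_j/\omega_j\}\le48T\min\Big\{\beta_i,\frac{\beta_i^{3/2}}{Tw_i\sqrt{h_i}}\Big\}\le\frac{48T}\lambda.$$

By Markov's inequality, $z_T$ is exposed with probability at most $(48TQ/\lambda)/(3T/16)=1/8$.

Now average over the seed, and suppose the optimizer's worst-case cost is at most $Q/4$. Its true run is then cut off with probability at most $1/4$. So with probability at least $1/2$, its true output has $z_T<1/4$. By (d), this output has $\|\nabla f(\hat\theta)\|\ge\gamma/8=4\epsilon$. Some instance therefore has $\mathbb E\|\nabla f(\hat\theta)\|\ge2\epsilon$, a contradiction. ∎

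### A.3 Proof to Theorem 2

#### A.3.1 Main Proof

For all vectors $g,e$,

$$\langle g,\operatorname{unit}(g+e)\rangle\ge\|g+e\|-\|e\|\ge\|g\|-2\|e\|.\tag{6}$$

Write $d_{i,k}=c_{i,k}-\nabla\bar f_i(\theta_k)$. We have $\mathbb E\|d_{i,0}\|^2=\sigma_i^2(0)/b_i$ and $\mathbb E_i\|x_{i,0}\|^2=\sigma_i^2(0)+\|d_{i,0}\|^2$. Assumption 2 gives

$$\sum_iw_i^2\,\mathbb E\|d_{i,0}\|^2\le\epsilon^2,\qquad \sum_i\frac{w_i^2}{b_i}\,\mathbb E\,\mathbb E_i\|x_{i,0}\|^2\le2\epsilon^2.\tag{7}$$

**The sampling rates are large enough.** By (5), $\sum_iw_i^2\hat M_{i,k}/q_{i,k}\le1$ and $q_{i,k}\ge r_i$. Lemma 3 below and (2) give

$$\mathbb E\sum_i\frac{w_i^2M_{i,k}}{q_{i,k}}\le8+\sum_i\pi_i\,\mathbb EX'_{i,k}\le17.\tag{8}$$

**Estimation error.** Fix $k$ and put $e_k=v_k-\nabla f(\theta_k)$. Average the identity in Lemma 1 over stratum $i$ and subtract it from (4). This writes $e_k$ as a weighted sum of batch errors indexed by $(\tau,i)$.

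Both $q_{i,\tau}$ and the function $D_{i,\tau,k-\tau}$ are determined before $\mathcal B_{i,\tau}$ is drawn. Likewise, $H_k(x_{i,0})$ is determined before $\mathcal B_{i,0}$ is drawn. For a fixed function $Y$ and a Poisson$(q)$ batch, $q^{-1}\sum Y(\xi)$ has mean $\mathbb E_iY$ and variance $\mathbb E_i\|Y\|^2/q$.

The batch errors are therefore martingale differences, and so are orthogonal. Using $\|H_k(x)\|\le\|x\|$ and (7),

$$\mathbb E\|e_k\|^2\le2\epsilon^2+\sum_{\tau=1}^k\mathbb E\sum_i\frac{w_i^2}{q_{i,\tau}}\,\mathbb E_i\|D_{i,\tau,k-\tau}\|^2.$$

Sum over $k$ and exchange the sums over $k$ and $\tau$. Lemma 1 and (8) give

$$\frac1T\sum_{k<T}\mathbb E\|e_k\|^2\le2\epsilon^2+9\cdot17\,\delta^2\le(150\epsilon)^2.$$

**Accuracy.** Smoothness and (6) imply

$$f(\theta_{k+1})\le f(\theta_k)-\frac\epsilon L\big(\|\nabla f(\theta_k)\|-2\|e_k\|\big)+\frac{\epsilon^2}{2L}.$$

Summing over $k$ yields

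$$\mathbb E\|\nabla f(\hat\theta)\|\le\frac{L\Delta}{\epsilon T}+300\epsilon+\frac\epsilon2\le302\epsilon.$$

**Cost.** The two initial batches use $2\sum_ib_i$ queries. The center updates use at most $B+TW$. In expectation, the probes use $\sum_ir_i(J_i+T)\le\sum_ib_i+(T+1)W$ queries, and the remaining batches use at most $2\sum_{k<T}(W+\mathbb EA_k^2)$.

It remains to bound $A_k$. Lemmas 2 and 3 give

$$\hat M_{i,k}\le2+\frac{10\mu_i(\theta_k)}\delta+\frac{Y_{i,k}}{r_i},\qquad Y_{i,k}:=X_{i,k}+\frac{2r_i}\delta\big(\|d_{i,0}\|+Z_{i,k}\big).$$

Take square roots and sum with weights $w_i$. By (2) and Jensen's inequality,

$$A_k\le\sqrt2+\sqrt{10S(\theta_k)/\delta}+\Big(W\sum_i\pi_iY_{i,k}\Big)^{1/2}.$$

Since $\pi_ir_i=\sqrt{\pi_i}\,w_i$, Cauchy–Schwarz and (7) give $\mathbb E\sum_i\pi_ir_i\|d_{i,0}\|\le\epsilon$. The same identity gives $\sum_i\pi_ir_im_i\le\sum_i\pi_i(1+r_i)\le2$. Hence, by Lemmas 2 and 3,

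$$\frac1T\sum_{k<T}\mathbb E\sum_i\pi_iY_{i,k}\le2+\frac2\delta(\epsilon+1056\epsilon)\le179.$$

Because $\hat\theta$ is a uniformly chosen iterate, it follows that

$$\frac1T\sum_{k<T}\mathbb EA_k^2\le3\Big(2+\frac{10\,\mathbb ES(\hat\theta)}\delta+179W\Big).$$

Using $T\le2K$, $W\ge1$ and $B\le\sum_ib_i$, we obtain the stated cost. ∎

#### A.3.2 Technical Lemmas

**Lemma 2 (Centers).** *There are random variables $Z_{i,k}\ge0$ such that*

$$M_{i,k}\le1+\frac{5\mu_i(\theta_k)+\|d_{i,0}\|+Z_{i,k}}\delta,\qquad \frac1T\sum_{k<T}\mathbb EZ_{i,k}\le528\,m_i\epsilon.$$

*Proof.* Drop the index $i$ where possible. Put

$$\rho_k=4\mu(\theta_k)+\|d_0\|,\qquad Z_k=(\|d_k\|-\rho_k)_+.$$

Then $Z_0=0$, and the first inequality follows from $\mathbb E_i\|x_k\|\le\mu(\theta_k)+\|d_k\|$.

The function $\mu$ is $L$-Lipschitz. Indeed, for $Y=\nabla f_\xi(\theta)-\nabla f_\xi(\theta')$,

$$|\mu(\theta)-\mu(\theta')|\le\mathbb E_i\|Y-\mathbb E_iY\|\le(\mathbb E_i\|Y\|^2)^{1/2}\le L\|\theta-\theta'\|.$$

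Let $h=m\epsilon$. For the analysis, complete the last block of $m$ center moves while holding $\theta$ fixed after time $T$.

Suppose $m\mid k$, and let $\mathbb E'$ condition on the past before the new direction $u$ is drawn. Applying (6) with $g=-d_k$ gives $\mathbb E'\langle-d_k,u\rangle\ge\|d_k\|-2\mu(\theta_k)$. Thus $\mathbb E'\langle\operatorname{unit}(d_k),u\rangle\le-1/2$ whenever $Z_k>0$.

Let $\tilde Z$ be the distance from $d_k+11hu$ to the ball of radius $\rho_k$ about zero. Comparing with the projection of $d_k$ onto that ball gives $\tilde Z\le\|Z_k\operatorname{unit}(d_k)+11hu\|$. Hence

$$\tilde Z\le Z_k+11h,\qquad \mathbb E'\tilde Z^2\le Z_k^2-11hZ_k+121h^2.$$

During the block, the stratum's mean gradient moves by at most $h$, and $\rho$ moves by at most $4h$. So $Z_{k+m}\le\tilde Z+5h$ on every sample path, and

$$\mathbb E'Z_{k+m}^2\le Z_k^2-hZ_k+256h^2.$$

With $I=\lfloor(T-1)/m\rfloor$, telescoping gives $\sum_{j=0}^I\mathbb EZ_{jm}\le256h(I+1)$. Within a block, $Z$ increases by at most $16h$. Therefore

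$$\sum_{k<T}\mathbb EZ_k\le m\sum_{j=0}^I\mathbb EZ_{jm}+16hT.$$

If $I=0$, the first term is zero. Otherwise $m(I+1)\le2T$. In both cases the total is at most $528hT$. ∎

**Lemma 3 (Probes).** *For each $0\le k<T$ there are random variables $X_{i,k},X'_{i,k}\ge0$ such that*

$$\hat M_{i,k}\le2M_{i,k}+\frac{X_{i,k}}{r_i},\qquad M_{i,k}\le8\hat M_{i,k}+\frac{X'_{i,k}}{r_i},$$

*with $\mathbb EX_{i,k}\le2$ and $\sum_i\pi_i\mathbb EX'_{i,k}\le9$.*

*Proof.* Fix $i$ and $k$, and write $N=N_{i,k}$. Given the past, the number of probes drawn at time $k-j$ that will be alive at time $k$ is Poisson with mean $r_i\mathbb P_i(\|x_{i,k-j}\|\ge2\delta j)$. Let

$$\Lambda=r_i\sum_{j=0}^{k+J_i}\mathbb P_i(\|x_{i,k-j}\|\ge2\delta j)$$

be the random sum of these means. Successive conditioning gives

$$\mathbb E\exp\big(sN-(e^s-1)\Lambda\big)=1\qquad\text{for all real }s.$$

Take $s=\pm\ln2$, and use $y_+\le e^y$ and $1/2\le\ln2\le1$. This gives

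$$\mathbb E(N-2\Lambda)_+\le2,\qquad \mathbb E(\Lambda-2N)_+\le2.\tag{9}$$

Next we compare $\Lambda$ with $M_{i,k}$ on every sample path. By (3),

$$\mathbb P_i(\|x_{i,k}\|\ge3\delta j)\le\mathbb P_i(\|x_{i,k-j}\|\ge2\delta j)\le\mathbb P_i(\|x_{i,k}\|\ge\delta j).$$

The right side sums over $j\ge0$ to at most $M_{i,k}$. The left side sums to at least $M_{i,k}/4$, because $1+\lfloor a/3\rfloor\ge(1+a)/4$ for $a\ge0$.

The middle terms omitted from $\Lambda$ have $j>k+J_i$, and so $x_{i,k-j}=x_{i,0}$. By Markov's inequality and $\sum_{j>J_i}j^{-2}\le1/J_i$, they sum to at most $\mathbb E_i\|x_{i,0}\|^2/(4\delta^2J_i)$. Since $J_i\ge b_i/r_i$,

$$\Lambda\le r_iM_{i,k}\le4\Lambda+\eta_i,\qquad \eta_i:=\frac{r_i^2\,\mathbb E_i\|x_{i,0}\|^2}{\delta^2b_i}.$$

By (2) and (7), $\sum_i\pi_i\mathbb E\eta_i\le2\epsilon^2/\delta^2\le1$. The lemma now follows from (9) with

$$X_{i,k}=(N-2\Lambda)_+,\qquad X'_{i,k}=4(\Lambda-2N)_++\eta_i.\qquad∎$$

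### A.4 Proof to Corollary 1

Theorem 2 with $b_i=\lceil w_i\sigma^2/\epsilon^2\rceil$ gives the upper bound.

For the lower bound, apply Theorem 1 with $p_i=1$ and $a_i=S_0$. Those instances satisfy $\mu_i(\theta)\le\sigma_i(\theta)\le S_0\le\sigma$, so they belong to the class. This gives every term except $\sigma^2/\epsilon^2$.

For that term we use the standard two-point argument. Choose a rational $p\in[64\epsilon^2/\sigma^2,128\epsilon^2/\sigma^2]$, so that $p\le1/2$. Take large strata with every $p|\mathcal D_i|$ an integer. Let $G$ contain a uniformly random $p$ fraction of each stratum, and let $\varsigma$ be an independent uniform sign. On $\mathbb R$, define

$$f_\xi(\theta)=\frac L2\theta^2-\varsigma\,\frac{8\epsilon}p\,\mathbb I\{\xi\in G\}\,\theta.$$

The initial gap is $32\epsilon^2/L\le\Delta$. Each stratum has variance at most $64\epsilon^2/p\le\sigma^2$, and $S(\theta)\le16\epsilon\le S_0$.

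Suppose an optimizer has cost at most $1/(32p)$. It makes more than $1/(8p)$ queries with probability at most $1/4$. Each of its first $\lfloor1/(8p)\rfloor$ queries is the first to hit $G$ with probability at most $2p$. So it never hits $G$ with probability at least $1/2$.

This event, and the output on it, do not depend on $\varsigma$. Since $f'(\theta)=L\theta-8\epsilon\varsigma$, averaging over the sign gives $\mathbb E|f'(\hat\theta)|\ge4\epsilon$. Any successful optimizer therefore has cost $\Omega(1/p)=\Omega(\sigma^2/\epsilon^2)$. ∎
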